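# How Good Can a Score Function Be? The Price of Elimination in Constrained Best Mixed Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Jain, Nayyar and Nuzzo identify the support of the best mixture of $K$ arms under $L$ unknown constraints by successively rejecting arms according to a score function. They suggest that other scores may do better. We determine how much better, up to factors depending only on $L$. We measure hardness by a quantity $H$ built from the reduced costs at the optimal basis. With one constraint, the best error exponent that an elimination algorithm can guarantee has order $1/(H\log K)$. This improves the worst case of both existing scores by a factor of order $K$. With $L\ge2$ constraints, the best exponent has order $1/(HK^{1-1/(L+1)})$ for parameter-free algorithms and $1/(HK^{1-1/L})$ when $H$ is known. The lower bounds hold for every score function, schedule and recommendation rule. An algorithm that knows $H$ and may return to discarded arms attains order $1/(H\log^2K)$.

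## 1 Introduction

Most fixed-budget algorithms for best arm identification work by elimination: they sample the surviving arms equally, discard some, and repeat [2, 3]. Without constraints, this design loses essentially nothing [4, 5].

Tang et al. [1] carried it over to *constrained best mixed arm identification* (CBMAI), where the learner must find the optimal basis of a linear program with unknown rewards and costs. Their SFSR algorithm ranks arms by an intersection value score, and its variant SFSR-L uses a Lagrangian score. In their experiments, each score does poorly on an instance that the other handles well. They conclude that combining scores might give a better algorithm.

In this paper, we find the limit of that approach. Our measure of hardness, $H$, has the same form as the quantity in their upper bound. It differs in comparing the optimal basis only with the bases one simplex pivot away. Say that an algorithm has *price* $P$ if its error exponent is always at least $1/(PH)$. We obtain the following optimal prices.

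| Algorithms | $L=1$ | $L\ge2$ |
|---|---|---|
| Elimination, parameter-free | $\Theta(\log K)$ | $\Theta_L(K^{1-1/(L+1)})$ |
| Elimination, given a bound on $H$ | $\Theta(\log K)$ | $\Theta_L(K^{1-1/L})$ |
| Unrestricted, given a bound on $H$ | $\Theta(\log K)$ | $\Omega(\log K)$ and $O_L(\log^2K)$ |

**Our Results and Contributions.** (i) We prove that every elimination algorithm pays a polynomial price once there are two constraints (Theorem 2). (ii) We give rejection rules that match these lower bounds, and a rule with logarithmic price for one constraint (Theorem 1). SFSR and SFSR-L have price $\Omega(K\log K)$ already for $L=1$ (Appendix A). (iii) We show that, given a bound on $H$, the polynomial price disappears when discarded arms can be readmitted (Theorem 3).

**Related Literature.** The closest work is [1]. Its upper and lower bounds on the exponent can differ by a factor of order $K(L+\log K)$, and it has no lower bound specific to elimination. We know of no earlier separation between elimination and general algorithms for CBMAI.

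**Best Arm Identification.** Lower bounds for general fixed-budget algorithms appear in [2, 4, 6]. Khair and Komiyama [5] show that a variant of Successive Reject is within a constant factor of the best worst-case exponent. Hassidim et al. [7] prove a lower bound for unconstrained elimination algorithms, and our Definition 1 follows theirs. Tirinzoni and Degenne [8] eliminate pieces of the alternative set rather than arms, so their methods lie outside this class. Balagopalan et al. [9] convert fixed-confidence algorithms into fixed-budget ones at a logarithmic cost.

**Constrained Best Arm Identification.** For fixed confidence and known costs, Carlsson et al. [10] show that the neighbors of the optimal vertex determine the complexity. This motivates our choice of $H$. Das et al. [11] treat unknown costs at fixed confidence. Maynard-Zhang et al. [12] ask whether adjacency can also describe fixed-budget complexity in linear bandits.

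**Linear Programming with Violations.** Bases with few violated constraints were counted by Clarkson [13] and enumerated by Matoušek [14]. Part (A) of Proposition 2 is a version of their count. Parts (B) and (C), and the matching constructions, are new to our knowledge. Theorem 3 uses an idea of Clarkson [15]: every failed phase makes progress on a member of the optimal basis.

**Notation.** We write $[K]=\{1,\dots,K\}$. For $\theta=(\theta_a)_a$, let $\|\theta\|=\max_a\|\theta_a\|_2$, and let $\|\theta\|_2$ be the Euclidean norm of the whole array. Balls are open. Balls and distances refer to $\|\cdot\|$ unless stated otherwise.

## 2 Preliminaries

**Problem Statement.** There are $K\ge2$ arms and $L\ge1$ constraints. Arm $a$ has an unknown mean $\theta_a=(r_a,c_a)\in\mathbb R\times\mathbb R^L$, and pulling it returns an independent sample from $\mathcal N(\theta_a,\mathrm{Id})$. This is the model of [1] with all arms unknown, normalized to unit variances and zero cost bounds. The best mixed arm solves
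$$\max\{\mu^Tx:\ Ax=\mathbf b,\ x\ge0\},\qquad \mathbf b=(0,\dots,0,1)\in\mathbb R^{L+1}.$$
A *true* arm $a\in[K]$ has $\mu_a=r_a$ and column $A_a=(c_a,1)$. The slack of constraint $l$ is a *virtual* arm, with reward $0$ and the $l$-th unit vector as its column.

A *basis* is a set $J$ of $L+1$ arms with $A_J$ invertible. Its primal solution, dual solution, value and reduced costs are
$$x^J=A_J^{-1}\mathbf b,\qquad y^J=A_J^{-T}\mu_J,\qquad v^J=\mathbf b^Ty^J,\qquad g^J_a=\mu_a-A_a^Ty^J.$$
The basis is *strictly feasible* if $x^J>0$. Any two bases satisfy
$$v^{J'}-v^J=\sum_{a\in J'\setminus J}x^{J'}_a\,g^J_a.\tag{1}$$

We call $\theta$ *regular* if it satisfies Assumption 1 of [1], namely that the optimal solution is unique and has $L+1$ nonzero coordinates. Equivalently, some strictly feasible basis $I=I(\theta)$ has $g_a^I<0$ for all $K-1$ arms $a\notin I$. For an algorithm making at most $N$ pulls, $\mathrm{err}_\theta$ is the probability that it does not return $I(\theta)$.

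**Definition 1 (Elimination).** An *elimination algorithm* proceeds in sweeps. Each sweep pulls every active true arm once. Initially all arms are active. Before any sweep, the algorithm may permanently deactivate arms, using the history and its own randomness. Its final output is unrestricted.

This covers SFSR with any score function, combination of scores or adaptive schedule. It also covers accept-and-reject schemes and the uniform sampling baseline USLP of [1].

**Definition 2 (Hardness).** Let $\theta$ be regular and $a\notin I=I(\theta)$. The *pivot gap* $\delta_a$ is the radius of the largest ball around $\theta$ on which $I$ is strictly feasible and $g_a^I<0$. With the gaps sorted as $\delta_{(1)}\le\dots\le\delta_{(K-1)}$, set
$$H(\theta)=\max_{1\le m\le K-1}\frac{m}{\delta_{(m)}^2}.$$

For comparison, [1] uses two kinds of Euclidean distance. The gap $\Delta_0$ is the distance to an instance where $I$ is singular or infeasible. The gap $\Delta_a$ is the distance to an instance where $I$ is feasible and some feasible basis containing $a$ has at least its value. Theorem 1 of [1] gives an exponent of order $1/((L+\log K)H_\Delta)$, where
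$$H_\Delta=\max\Big\{K/\Delta_0^2,\ \max_{2\le i\le K}i/\Delta_{(L+i)}^2\Big\}.$$

**Proposition 1.** *Every regular instance has $H\le(L+2)H_\Delta$.*

The proof is in Appendix B.2.

**Definition 3 (Price).** A sequence of algorithms, one for each $N$, has *price* $P$ if
$$\liminf_{N\to\infty}-\tfrac1N\log\mathrm{err}_\theta\ge\frac1{PH(\theta)}\quad\text{for all regular }\theta.$$
If the algorithms are given a number $h$, we instead require exponent at least $1/(Ph)$ whenever $H(\theta)\le h$.

## 3 The Pivot Count Successive Reject (PCSR) Algorithm

Call a regular instance *$(m,\rho)$-stable* if its optimal basis is strictly feasible on the ball of radius $\rho$ and fewer than $m$ arms have $\delta_a<\rho$. If $H(\theta)\le h$ and $m\le K-1$, then $\theta$ is $(m,\sqrt{m/h})$-stable. It remains so when true arms outside $I(\theta)$ are deleted.

PCSR keeps the arms that could be optimal in a stable instance near the data. Let $\hat\theta$ be the empirical instance on the active arms. Virtual arms cost no samples and are never deleted. We use one of three families $\mathcal F_m(\hat\theta)$.

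* **Rule A** (parameter-free, $L\ge2$; set $\alpha=L+1$). Take the strictly feasible bases of $\hat\theta$ at which fewer than $m$ nonbasic arms have nonnegative reduced cost.
* **Rule B** (given $h$, $L\ge2$; set $\alpha=L$). With $\rho=\sqrt{m/h}$, take the optimal bases of the $(m,\rho)$-stable instances at distance less than $\rho/2$ from $\hat\theta$.
* **Rule C** (parameter-free, $L=1$; set $\alpha=1$). Take the optimal bases of the instances that, for some $\rho>0$, are $(m,\rho)$-stable and at distance less than $\rho/20$ from $\hat\theta$.

Rule A scores an arm by the smallest number of non-worsening pivots at a strictly feasible basis containing it. The score of [1] uses the value of such a basis instead. Neither score requires the noise variances.

Set $w=L+5$. Let $P=K^{1-1/\alpha}$ if $\alpha\ge2$, and $P=\log_2K$ if $\alpha=1$.

> **Algorithm 1 (PCSR).** Let $n=N/(5wP)$, and let $k^*$ be the least integer with $2^{\alpha k^*}\ge K$.
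>
> For $m=2^{k^*-1},2^{k^*-2},\dots,1$:
> 1. Pull each active true arm $\lfloor n/m\rfloor$ times, and compute $\hat\theta$ from these samples.
> 2. Deactivate the true arms that belong to no member of $\mathcal F_m(\hat\theta)$.
>
> Return an optimal basis of the last $\hat\theta$, or $\varnothing$ if there is none.

## 4 Analysis

### 4.1 Preliminaries

The exponents in our results come from the following deterministic count.

**Proposition 2.** *For every $\hat\theta$ and $m\ge1$, the number of arms in $\bigcup\mathcal F_m(\hat\theta)$ is at most (A) $(L+1)m^{L+1}$, (B) $(L+3)m^L$, or (C) $6m$, according to the rule. In each case it is at most $wm^\alpha$.*

The proof is in Appendix B.3.

### 4.2 Upper Bound on the Error Probability of the PCSR Algorithm

**Theorem 1.** *Let $N\ge5wK\log_2K$. PCSR is an elimination algorithm making at most $N$ pulls. For every regular $\theta$,*
$$\mathrm{err}_\theta\le3^{(L+1)/2}K^2\exp\Big(-\frac{N}{12000\,w\,P\,h}\Big).$$
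*Here $h=H(\theta)$ under Rules A and C. Under Rule B, $h$ is the input, assumed to be at least $H(\theta)$.*

*Proof Sketch.* Stage $m$ estimates the active arms to within a fraction of $\sqrt{m/h}$, so the optimal basis survives it. The stage costs about $m^\alpha\cdot n/m$ pulls. For $\alpha\ge2$, the first stage, where $m^\alpha\approx K$, determines the order of the total. See Appendix B.4 for the full proof.

### 4.3 Lower Bound

Our main result shows that no elimination algorithm improves the powers of $K$ in Theorem 1.

**Theorem 2.** *Let $L\ge2$ and $K\ge1000L^2$.*

*(a) There is a finite set of regular instances such that, for every $N$ and every elimination algorithm, one of them satisfies*
$$\mathrm{err}_\theta\ge\frac1{16}\exp\Big(-\frac{360L^2N}{K^{1-1/(L+1)}H(\theta)}\Big).$$

*(b) For every $h>0$, there is a finite set of regular instances with $H\le h$ such that, for every $N$ and every elimination algorithm, one of them satisfies*
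$$\mathrm{err}_\theta\ge\frac1{16}\exp\Big(-\frac{360L^2N}{K^{1-1/L}h}\Big).$$

*Within each set, all instances have the same costs.*

*Proof Sketch.* There are $L-1$ groups of $m$ *selector* arms. The winners of these groups form the digits of an address. The last two constraints use this address to activate one of up to $m^{L-1}$ clusters, each with $2m$ arms. Only the selectors and the activated cluster have small pivot gaps. An elimination algorithm, however, must abandon many clusters before it can read the address. In part (a), the order of magnitude of the winners' rewards supplies one more digit. See Appendix B.5 for the full proof.

Since the sets are finite and independent of $N$, the price is at least $K^{1-1/\alpha}/(360L^2)$. Thus two constraints already force price $\Omega(K^{2/3})$, or $\Omega(K^{1/2})$ when $h$ is given. For $L=\lceil\log_2K\rceil$, the price is $\Omega(K/\log^2K)$. USLP has price $3K$ by (2) below, so in this regime no score function improves on its worst case by more than logarithmic factors.

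The logarithmic lower bounds in the table follow from the standard unconstrained construction [2, 4], recalled in Appendix B.6.

**Proposition 3.** *For every $h$, $N$ and algorithm, some regular instance with $H\le h$ has $\mathrm{err}_\theta\ge\frac14\exp(-8N/(h\ln K))$.*

### 4.4 Readmitting Arms

The next result shows that the loss in Theorem 2(b) is caused by elimination. Let $\bar k=\lceil\log_2K\rceil$ and $D=3(L+1)\bar k(L+1+\bar k)$.

**Theorem 3.** *For every $h$ and $N\ge2KD$, there is an algorithm making at most $N$ pulls such that, whenever $\theta$ is regular and $H(\theta)\le h$,*
$$\mathrm{err}_\theta\le3^{(L+1)/2}K^2\exp\Big(-\frac{N}{54Dh}\Big).$$

The algorithm and proof are in Appendix B.7.

**Remark.** Price is a worst-case ratio, so Theorem 1 need not improve on the bound of [1] at every instance. The hard instances use widely separated scales, especially in Theorem 2(a). Rule A can be evaluated by enumerating bases. We make no efficiency claim for Rules B and C or for Theorem 3, and we have not optimized constants.

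## 5 Conclusions

We determined the optimal dependence on $K$ for score-based rejection in CBMAI. With one constraint, a better score removes a factor of order $K$ from the worst case. With more constraints, a polynomial loss remains for every score. Given a bound on $H$, it can be avoided by returning to discarded arms. The best price for algorithms that are both unrestricted and parameter-free remains open when $L\ge2$.

## A Examples of Failure of SFSR and SFSR-L

**Proposition 4.** *For $L=1$ and $K\ge4$, neither SFSR nor SFSR-L has price below $(K-1)\ln K/36$.*

*Proof.* Both algorithms reject the lowest-scoring arm, true or virtual, in each round. SFSR scores an arm by the best value of a feasible basis containing it. SFSR-L uses its reduced cost at the empirical optimum. Their first two rounds use at most $n_2=1+N/((K-1)\ln K)$ samples per arm.

Let $M=3\sqrt K$ and $\eta=1/(3M)$. Consider the following (cost, reward) pairs.

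| | Arm 1 | Arm 2 | Arm 3 | Arms $4,\dots,K$ |
|---|---|---|---|---|
| SFSR | $(-1,0)$ | $(1,0)$ | $(\eta,-1)$ | $(-1,-M)$ |
| SFSR-L | $(-1,0)$ | $(\eta,0)$ | $(-\eta,-1)$ | $(\eta,-M)$ |

Changing each reward by at most $\rho$ changes each true arm's reduced cost at $\{1,2\}$ by at most $2\rho$. Apply Lemma 2 below, with radius $1/3$ for arm 3 and $\sqrt K$ otherwise. It gives an instance $\theta$ with $I(\theta)=\{1,2\}$ and $H\le9$. Let $\theta^0$ be obtained by adding $2$ to the reward of arm 3.

For SFSR at $\theta^0$, the virtual arm has score $-\Lambda$ and arm 2 has score $0$. Every other score is at least $(1-\eta M)/(1+\eta)>0$. So arm 2 is rejected in round 2.

For SFSR-L at $\theta^0$, with $\Lambda$ large, the optimal basis is $\{2,3\}$. Arm 1 has score $-(1+\eta)/(2\eta)<-M$. With $\Gamma$ large, every other score is at least $-M$. So arm 1 is rejected in round 1.

These comparisons persist near $\theta^0$. Lemma 1 therefore gives $\mathrm{err}_\theta\ge(1-o(1))e^{-4n_2}$, which proves the claim. ∎

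## B Proofs of Propositions and Theorems

### B.1 Auxiliary Results

We generate each run from a table of independent samples and an independent random seed. If $\hat\theta_a$ averages $n$ samples, the chi-square bound in Lemma 1 of [1] gives
$$\mathbb P(\|\hat\theta_a-\theta_a\|_2\ge\epsilon)\le3^{(L+1)/2}e^{-n\epsilon^2/3}.\tag2$$

**Lemma 1.** *Let $Q$ be the law under which the first $n$ samples of each arm follow $\theta^0$ and all later samples follow $\theta$. For every event $F$,*
$$\mathbb P_\theta(F)\ge Q(F)^2\exp(-n\|\theta-\theta^0\|_2^2).$$

*Proof.* The Gaussian likelihood ratio $dQ/d\mathbb P_\theta$ has second moment $\exp(n\|\theta-\theta^0\|_2^2)$. Apply Cauchy–Schwarz. ∎

The next lemma lets us ignore virtual arms and cost perturbations when constructing instances.

**Lemma 2.** *Let $I\subset[K]$ be strictly feasible at $(r,c)$. For each true arm $a\notin I$, suppose that $g_a^I(r+\zeta,c)<0$ whenever $\|\zeta\|_\infty\le\rho_a$, where $0<\rho_a\le\bar\rho$. For all sufficiently large $\Lambda$, and then all sufficiently large $\Gamma$, the instance*
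$$\theta_a=(r_a+\Lambda\mathbf 1^Tc_a,\ \Gamma c_a)$$
*is regular with optimal basis $I$. Its gaps satisfy $\delta_a\ge\rho_a$ for true arms and $\delta_a\ge\bar\rho$ for virtual arms.*

*Proof.* The added reward increases each of the first $L$ coordinates of $y^I$ by $\Lambda$ and leaves the reduced costs of true arms unchanged. Virtual arm $l$ has reduced cost $-y_l^I$. For large $\Lambda$, this is negative throughout $\|\zeta\|_\infty\le\bar\rho$.

Now perturb the costs of $\theta$ to $\Gamma c_a+u_a$, with $\|u_a\|_2\le\bar\rho$. Dividing all costs by $\Gamma$ preserves $x^I$ and the signs of the reduced costs. The resulting costs converge to $c$ uniformly as $\Gamma\to\infty$. By compactness, all the strict inequalities persist for large $\Gamma$. ∎

**Lemma 3.** *Let $\mathcal F$ be a finite ordered family of sets of size $d$. Suppose each $J\in\mathcal F$ has an associated set $\mathcal T(J)$, disjoint from $J$ and of size less than $m$, that meets every later member. Then for $0\le k\le d$, there is a collection of at most $m^k$ sets of size $k$ such that every member of $\mathcal F$ contains one of them.*

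*Proof.* Start with the empty set and use induction on $k$. Given a set $B$ in the collection with $|B|<d$, let $J$ be the first member containing it, and discard $B$ if there is none. Every other member containing $B$ contains $B\cup\{a\}$ for some $a\in\mathcal T(J)$. One further extension of $B$ covers $J$ itself. So $m$ extensions suffice. ∎

### B.2 Proof of Proposition 1

It suffices to show that $\delta_a\ge\min\{\Delta_0,\Delta_a\}/\sqrt{L+2}$. Only the arms in $I\cup\{a\}$ affect $\delta_a$. We may therefore consider any $\theta'$ with $\|\theta'-\theta\|_2<\min\{\Delta_0,\Delta_a\}$.

The basis $I$ is invertible and feasible in a neighborhood of $\theta'$. Subtracting a small vector $u$ from every true arm's cost is equivalent to replacing $\mathbf b$ by $(u,1)$. By homogeneity, $A_I^{-1}\mathbf b'\ge0$ at $\theta'$ for every $\mathbf b'$ near $\mathbf b$. Hence $x^I>0$ at $\theta'$.

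Suppose $g_a^I\ge0$ at $\theta'$. The feasible region is bounded, so a simplex pivot produces a feasible basis containing $a$ with value at least $v^I$. This contradicts the definition of $\Delta_a$. ∎

### B.3 Proof of Proposition 2

**Rule A.** Order the bases by increasing value. Let $\mathcal T(J)$ consist of the nonbasic arms with $g_a^J\ge0$. By (1), it meets every later basis. Lemma 3 with $k=L+1$ gives at most $m^{L+1}$ bases.

For Rules B and C, choose a witnessing stable instance $\theta^J$ and radius $\rho_J$ for each $J\in\mathcal F_m$. Put
$$\mathcal T(J)=\{a\notin J:\delta_a(\theta^J)<\rho_J\},$$
so that $|\mathcal T(J)|<m$. On the ball of radius $\rho_J$ around $\theta^J$, the basis $J$ is strictly feasible. Any nonbasic arm with $g_a^J\ge0$ somewhere in this ball belongs to $\mathcal T(J)$.

**Rule B.** The ball $U$ of radius $\rho/2$ around $\hat\theta$ contains all the witnesses and lies inside all their balls. If $J\ne J'$, then $v^{J'}-v^J$ is positive at $\theta^{J'}$ and negative at $\theta^J$. This has two consequences. First, $\mathcal T(J)$ meets $J'$, by (1). Second, $v^J=v^{J'}$ at some point of $U$.

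By Lemma 3, there are at most $m^{L-1}$ sets $B$ of size $L-1$ such that each basis contains one. Fix such a $B$. We show that the bases containing it use at most $4m-2$ further arms.

Define $\omega_a=\det(A_B,\mathbf b,A_a)$. If $J=B\cup\{a,b\}$ is in the family, then on $U$,
$$\omega_a=x_b^J\det(A_B,A_b,A_a)\ne0,\qquad x_a^J\omega_a+x_b^J\omega_b=0.$$
Thus each further arm has a sign that is constant on $U$, and each basis contains one further arm of each sign.

Let $a\in J$ and $a'\in J'$ be distinct further arms with the same sign. Then $a\notin J'$ and $a'\notin J$. At a point where $v^J=v^{J'}$, the vector $y^J-y^{J'}$ is orthogonal to $\mathbf b$ and the columns of $A_B$. These $L$ vectors are independent. So for some scalar $\kappa$,
$$(y^J-y^{J'})^Tu=\kappa\det(A_B,\mathbf b,u)\quad\text{for all }u.$$
It follows that $g_a^{J'}=\kappa\omega_a$ and $g_{a'}^J=-\kappa\omega_{a'}$. They cannot both be negative. Hence $a\in\mathcal T(J')$ or $a'\in\mathcal T(J)$.

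Suppose $p$ arms have a given sign, and fix one basis containing $B$ for each. Counting pairs gives $\binom p2\le p(m-1)$, so $p\le2m-1$. The total number of arms is at most $m^{L-1}(L-1+4m-2)\le(L+3)m^L$.

**Rule C.** Regard true arms as points in the cost–reward plane. A strictly feasible basis either contains the virtual arm, or has two true arms with costs $-X<0<Y$. Divide the family into three types: those containing the virtual arm, those with $X\ge Y$ at their witness, and those with $X<Y$.

Let $J$ have the largest radius within its type, and let $J'$ have the same type. We show that $J'\subset J\cup\mathcal T(J)$. This gives at most $3(m+1)\le6m$ arms. Set $\epsilon=\rho_J/10$, so that $\|\theta^J-\theta^{J'}\|<\epsilon$.

For the first type, suppose $J'\ne J$. Then $J'\setminus J$ is a single arm, and (1) at $\theta^{J'}$ places it in $\mathcal T(J)$.

For the second type, write $J=\{b,a\}$, with costs $-X,Y$ at $\theta^J$. Write $J'=\{b',a'\}$, with costs $-X',Y'$ at $\theta^{J'}$. Stability gives $X\ge Y\ge10\epsilon$. Use coordinates $(c,z)$, where $z$ is the signed Euclidean distance above the line through $\theta^J_b$ and $\theta^J_a$. Both coordinates are 1-Lipschitz. A true arm's reduced cost has the sign of its height above the line through the two basic arms.

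At $\theta^{J'}$, let the line through $b'$ and $a'$ be $z=f(c)=f_0+\gamma c$. At this instance, all arms have $z\le\epsilon$. The arms $a,b$ have $z\ge-\epsilon$ and lie on or below this line. Both pairs straddle $c=0$, so $|f_0|\le\epsilon$. Moreover, $f(-X')\le\epsilon$, and the cost of $b$ is at most $-0.9X$. Therefore
$$-\frac{2\epsilon}{X'}\le\gamma\le\frac{20\epsilon}{9X}.\tag3$$

Suppose $a'\notin J$. Since $Y'\le X'$, (3) gives $f(Y')\ge-3\epsilon$. Thus at $\theta^J$, arm $a'$ is within $4\epsilon$ of the line $z=0$. Moving it onto that line shows that $a'\in\mathcal T(J)$.

Suppose $b'\notin J$. Starting from $\theta^J$, move $b'$ to its position in $\theta^{J'}$. Move $a$ and $b$ perpendicularly to the line $z=0$, to heights $-\epsilon$ and $-8\epsilon$. The new instance is within $8\epsilon<\rho_J$ of $\theta^J$. The new costs of $a$ and $b$ lie in $(0,1.1X]$ and $[-1.8X,0)$. So the line through them has slope at least $7\epsilon/(2.9X)$, and its height at $-X'$ is at most
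$$-\epsilon-\frac{7\epsilon X'}{2.9X}\le-\epsilon-\frac{20\epsilon X'}{9X}\le f(-X').$$
Hence $g_{b'}^J\ge0$ at this instance, and $b'\in\mathcal T(J)$.

This argument does not involve the virtual arm, so reflecting $c$ handles the third type. ∎

### B.4 Proof of Theorem 1

The first stage uses at most $Kn/2^{k^*-1}\le2nK^{1-1/\alpha}$ pulls. By Proposition 2, a later stage with $m=2^{k-1}$ starts with at most $w2^{k\alpha}$ arms. The total number of pulls is therefore at most
$$2nK^{1-1/\alpha}+2wn\sum_{k=1}^{k^*-1}2^{k(\alpha-1)}\le5wnP=N.$$

Every stage has $m<K^{1/\alpha}\le n$. In particular, $m\le K-1$ and $\lfloor n/m\rfloor\ge n/(2m)$. Consider the event that, at every stage, $\|\hat\theta-\theta\|<\sqrt{m/h}/20$ on the active arms. By (2) and a union bound, it fails with probability at most $3^{(L+1)/2}K^2e^{-n/(2400h)}$.

On this event, suppose $I(\theta)$ has survived until stage $m$. The restriction of $\theta$ to the active arms is $(m,\sqrt{m/h})$-stable. Thus $I(\theta)\in\mathcal F_m(\hat\theta)$ under each rule, and it survives the stage. At the last stage, $\|\hat\theta-\theta\|<\delta_{(1)}$, so $I(\theta)$ is the unique empirical optimal basis. ∎

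### B.5 Proof of Theorem 2

Take $\alpha=L+1$ in part (a) and $\alpha=L$ in part (b). Let $m=\lceil K^{1/\alpha}\rceil$ and $q=L-1$. Set $S=m$ in part (a) and $S=1$ in part (b), so that $Sm^L=m^\alpha\ge K$. Define
$$G=\Big\lfloor\frac{K-qm}{S(2m+1)}\Big\rfloor.$$
Since $K\ge1000L^2$, we have $qm\le K/15$ and $S(2m+1)\le3K^{2/3}\le K/5$. Hence $GS(2m+1)\ge K/2$. Using $m\ge2$, we obtain
$$G\le m^q,\qquad GSm\ge K/5.\tag4$$

**Step 1: the base instance.** Let $\epsilon=1/(80S^4)$. Set $R_1=1$ in part (a) and $R_1=\sqrt{18Lm/h}$ in part (b). For $i\in[S]$, define
$$s_i=\frac{3\sqrt KR_i}{\epsilon},\qquad R_{i+1}=3s_i,\qquad\xi_i=\frac1{4i},\qquad\ell_i(\xi)=\xi_i^2-2\xi_i\xi.$$
The line $\ell_i$ is tangent to $-\xi^2$ at $\xi_i$. We will choose $M$ large and then $\eta>0$ small. Write costs as elements of $\mathbb R^{q-1}\times\mathbb R\times\mathbb R$. Let $u_1,\dots,u_q\in\mathbb R^{q-1}$ be the unit vectors followed by the negative of their sum. When $q=1$, this component is absent.

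There are two kinds of arms.

* The *selector* $(j,k)$, for $j\in[q]$ and $0\le k<m$, has reward $0$ and cost $(u_j,\,-\eta,\,-\eta qkm^{j-1})$.
* A *reader* has a block $t$, offset $\xi$, height $\beta$ and scale $s$. With $\tau=t+\xi$, its cost is $(0,s,s\tau)$ and its reward is $s\big(\beta-M(\tau^2-\xi^2)\big)$.

Each block $t\in\{0,\dots,G-1\}$ contains the following readers for every $i\in[S]$.

| | Number | $\xi$ | $\beta$ | $s$ |
|---|---|---|---|---|
| Anchor $(t,i)$ | $1$ | $-1/4$ | $\ell_i(-1/4)$ | $s_i$ |
| Cluster $(t,i)$ | $2m$ | $\xi_i$ | $-\xi_i^2$ | $s_S$ |

Pad to $K$ arms with readers having $t=G$, $\xi=\beta=0$ and $s=1$. Call this instance $\theta^0$.

Within a block, the points $(\xi,\beta)$ of anchor $i$ and cluster $i$ lie on $\ell_i$. Distinct $\xi_i$ differ by at least $1/(4S^2)$. Hence the clusters $i'\ne i$ and the anchors $i'>i$ lie at least $5\epsilon$ below $\ell_i$. All anchor heights lie in $(0,3/16]$.

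**Step 2: the family.** Fix an arm $a$ in cluster $(t,i)$. By (4), we can write $t=\sum_{j=1}^qt_jm^{j-1}$ with digits $0\le t_j<m$. Obtain $\theta^a$ from $\theta^0$ by adding $R_i$ to the rewards of $a$ and the $q$ selectors $(j,t_j)$. Then
$$\|\theta^a-\theta^0\|_2^2=LR_i^2.\tag5$$
Let $I_a$ consist of these $L$ arms and anchor $(t,i)$.

A linear relation among the costs in $I_a$ must give equal weights to the selectors. Their average cost is $(0,-\eta,-\eta t)$. Since $t-1/4<t<t+\xi_i$, a unique combination of the two readers cancels this vector, and both coefficients are positive. The relations are therefore the multiples of one positive vector. Thus $I_a$ is a strictly feasible basis for every $\eta>0$.

**Step 3: reduced costs.** Perturb each reward of $\theta^a$ by at most $\rho\le\sqrt KR_i$. Let $e_b$ be the resulting reward of arm $b$ minus its reward in $\theta^0$.

We first compute the reduced costs at $I_a$ with $\eta=0$. The matrix $A_{I_a}$ is still invertible, because the $u_j$ are affinely independent and the two readers have different $\tau$. Let $v$ be the last dual coordinate. Averaging the dual equations of the basic selectors gives
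$$v=\frac1q\sum_je_{(j,t_j)}\in[R_i-\rho,R_i+\rho].$$
Consequently, $|e_b-v|\le3\sqrt KR_i=\epsilon s_i$ for every arm $b$.

For a reader $b$ with parameters $\tau,\xi,\beta,s$, the reduced cost has the form
$$\frac{g_b}{s}=\beta-M\big((\tau-t)^2-\xi^2\big)+\frac{e_b-v}{s}-\ell(\tau-t).\tag6$$
Here $\ell$ is the affine function that makes (6) vanish at the two basic readers. Both have scale at least $s_i$. So $|\ell-\ell_i|\le\epsilon$ at $-1/4$ and $\xi_i$, and therefore $|\ell-\ell_i|\le3\epsilon$ on $[-1/4,1/4]$.

The following arms have negative reduced cost for every $\rho\le\sqrt KR_i$.

* *Readers in other blocks.* Here $(\tau-t)^2-\xi^2\ge1/2$. The other terms in (6) are bounded independently of $M$, so a large $M$ suffices.
* *Clusters $(t,i')$ with $i'\ne i$, and anchors $(t,i')$ with $i'>i$.* Their scales are at least $s_i$, so $g_b/s\le-5\epsilon+\epsilon+3\epsilon<0$.

The remaining nonbasic true arms have negative reduced cost for $\rho\le R_i/3$.

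* *Selectors.* Here $g_{(j,k)}=e_{(j,k)}-e_{(j,t_j)}\le-R_i/3$.
* *Other arms in cluster $(t,i)$.* They have the same column as $a$, so $g_b=e_b-e_a\le-R_i/3$.
* *Anchors $(t,i')$ with $i'<i$.* Here $e_b-v\le-R_i/3$ and $s\le s_{i-1}=R_i/3$. Hence $g_b/s\le3/16-1+\epsilon<0$.

The second list has at most $qm+2m+S\le2Lm$ arms.

By compactness, these strict inequalities persist for one small $\eta>0$, simultaneously for all $a$. Apply Lemma 2 with common $\Lambda$ and $\Gamma$ to all the $\theta^a$, and transform $\theta^0$ in the same way. The costs remain common, and (5) is preserved.

Now $\theta^a$ is regular with optimal basis $I_a$. All its gaps are at least $R_i/3$, and all but at most $2Lm$ are at least $\sqrt KR_i$. Therefore
$$H(\theta^a)\le18Lm/R_i^2.\tag7$$
In part (b), the right side equals $h$.

**Step 4: an abandoned pair.** Split each cluster into $m$ pairs. By (4), there are at least $K/5$ disjoint pairs. Let $n_0=\lfloor10N/K\rfloor$. In every run, fewer than $K/10$ arms are pulled more than $n_0$ times. Hence, for some pair $\{a,a'\}$, the event
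$$E=\{\text{neither }a\text{ nor }a'\text{ is pulled more than }n_0\text{ times}\}$$
has $\mathbb P_{\theta^0}(E)\ge1/2$.

For an elimination algorithm, $E$ says that neither arm takes part in sweep $n_0+1$. It is therefore determined by the seed and the first $n_0$ samples of each arm. This is the only use of Definition 1.

For $b\in\{a,a'\}$, let $Q_b$ draw the first $n_0$ samples of each arm from $\theta^0$ and all later samples from $\theta^b$. Both laws give $E$ probability at least $1/2$. They differ only in the later samples of $a$ and $a'$, which are never read on $E$. So the output has the same distribution on $E$ under both laws. Since $I_a\ne I_{a'}$, one choice of $b$ has $Q_b(\text{output}\ne I_b)\ge1/4$.

Lemma 1 and (5) now give
$$\mathrm{err}_{\theta^b}\ge\tfrac1{16}\exp(-10NLR_i^2/K).$$
In part (a), (7) gives $R_i^2\le18Lm/H(\theta^b)$. In part (b), $R_i^2=18Lm/h$. Substituting $m\le2K^{1/\alpha}$ proves both claims. ∎

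### B.6 Proof of Proposition 3

Make all costs negative and so large in magnitude that each pivot gap is half the corresponding reward gap. Index the arms by $0,\dots,K-1$, and give arm $j$ reward $-2\sqrt{j/h}$. This instance has $H=h$. Reversing the sign of any one reward with $j\ge1$ changes the optimal basis and preserves $H\le h$.

Under the first instance, some $j\ge1$ is pulled at most $N/(j\ln K)$ times in expectation. The divergence between the laws of the run under this instance and its $j$-th modification is then at most $8N/(h\ln K)$. The Bretagnolle–Huber inequality, $\mathbb P(F)+\mathbb P'(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$, completes the proof. ∎

### B.7 Proof of Theorem 3

**The algorithm.** Put $n=N/D$ and $\epsilon_k=\frac13\sqrt{2^k/h}$. Each true arm has a level $k_a\in\{0,\dots,\bar k\}$, initially $\bar k$. Its estimate $\hat\theta_a$ averages its first $\lfloor n/2^{k_a}\rfloor$ samples. For any instance $\theta'$, let $\tilde\theta'$ be obtained by replacing the means of the level-$0$ arms with their estimates.

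Run $2(L+1)\bar k+1$ phases, each as follows.

1. Let $V$ be the set of regular $\theta'$ with $H(\theta')\le h$ and $\|\theta'_a-\hat\theta_a\|_2\le\epsilon_{k_a}$ for all $a$. If $V$ is empty, return $\varnothing$.
2. Choose $\theta'\in V$ minimizing the optimal value of $\tilde\theta'$. Record the guess $I'=I(\theta')$.
3. Give the true arms in $I'$ target level $0$. Give a true arm whose gap has rank $m$ at $\theta'$ target level $\lfloor\log_2m\rfloor$. Lower each level that exceeds its target to that target, drawing the required samples.

Return the most frequent guess.

The minimum in step 2 exists. Instances with $H\le h$ keep their optimal basis within radius $h^{-1/2}$, and the gaps are 1-Lipschitz among instances sharing an optimal basis. Thus $V$ is compact and the objective is continuous on it.

Initialization costs at most $n$ pulls. In each phase, the basis costs at most $(L+1)n$, and each of the $\bar k$ dyadic ranges of ranks costs at most $n$. The total is at most $Dn=N$.

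**Correctness.** We have $n\ge2K\ge2^{\bar k}$. By (2), outside an event of probability at most $3^{(L+1)/2}K^2e^{-n/(54h)}$, every arm's estimate at every level $k$ has error less than $\epsilon_k$. Assume this holds. Then $\theta\in V$ in every phase.

We claim that a phase with $I'\ne I=I(\theta)$ lowers the level of some arm in $I$. Suppose it does not. Since $\epsilon_0<h^{-1/2}$, the optimal bases of $\tilde\theta$ and $\tilde\theta'$ are $I$ and $I'$. Let $y'$ be the dual solution at $\tilde\theta'$. With $x^I,\mu,A$ evaluated at $\tilde\theta$,
$$v^I(\tilde\theta)-v^{I'}(\tilde\theta')=\sum_{a\in I}x_a^I(\mu_a-A_a^Ty').\tag8$$

An arm in $I\cap I'$ is virtual or has level $0$. Its reward and column agree in $\tilde\theta$ and $\tilde\theta'$, so its term is zero.

For $a\in I\setminus I'$, the expression in parentheses is $g_a^{I'}$ at the instance obtained from $\tilde\theta'$ by substituting arm $a$ of $\tilde\theta$. If $a$ is a true arm of rank $m$, the distance of this instance from $\theta'$ is at most
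$$2\epsilon_{k_a}\le\tfrac23\sqrt{m/h}<\delta_a(\theta').$$
If $a$ is virtual, the distance is at most $\epsilon_0<\delta_a(\theta')$. In either case its term is negative.

Thus (8) is negative, which contradicts the choice of $\theta'$ and proves the claim. The levels of arms in $I$ can decrease at most $(L+1)\bar k$ times in total. So a strict majority of the guesses equal $I$. ∎
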